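# Sums of Tasks: Dominance, Canonical Forms and Undecidability for Bandit Superprocesses

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit superprocess an agent divides its time among independent Markov decision processes (MDPs), called arms. Solving an arm against every retirement reward does not reveal which of its actions can be discarded. This paper gives the exact criterion. One arm *dominates* another if it is worth at least as much whatever other arms are present. We show that the worst-case loss from exchanging two arms is the value of a game played on those two arms alone. For acyclic arms this game is a linear program. We then show that every finite arm has a finite canonical form, and that two arms are interchangeable in all contexts exactly when their canonical forms are isomorphic. Finally, we prove that for every rational discount factor in $(0,1)$, dominance between finite arms with cycles is undecidable. This holds even for Markov reward processes with fewer than 100 states that no multi-armed bandit can tell apart. Hence no algorithm can decide whether an action may be pruned in all contexts, even when the MDP contains just one binary decision.

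## 1 INTRODUCTION

A person planning one project usually has others competing for the same hours. Often those other projects are unknown when the plan is drawn up. The planner would still like to know which options can be ruled out, and when one version of the project is certain to be better than another.

*Bandit superprocesses* [Nash, 1973], or BSPs, make these questions precise. The sum $X+Z$ of two MDPs is the problem in which the agent acts in one of them at each step while the other stays frozen. We call $X$ an arm and $Z$ its context.

When no arm offers a choice of actions, the sum is a multi-armed bandit and the answers are classical. Each arm is summarized by its *retirement function* $V(x,\rho)$, its value when the agent may quit for a lump sum $\rho$. These functions determine the Gittins indices and the value of every bandit [Whittle, 1980].

Hadfield-Menell and Russell [2015] asked whether the same summary supports pruning in a BSP (their Conjecture 1) and showed that it does not. They also proposed exploring the analogy with Conway's sums of games. That theory rests on two facts: comparison in all contexts reduces to playing a single game, and every short game has a unique, computable simplest form. Our principal question is whether BSPs have such a theory, and so whether anything can take the place of the retirement function.

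We answer this question with three results.

First, we give a **comparison theorem** (Theorem 1). The worst-case loss $\sup_Z\,[V(X+Z)-V(Y+Z)]$ is the value of an explicit game that involves only $X$ and $Y$. This gives a necessary and sufficient condition for pruning. It is decidable for acyclic arms, and takes polynomial time for decision trees when contexts may have actions of any duration (Theorem 2).

Second, we give a **canonical form theorem** (Theorem 3). Every finite arm, with or without cycles, has a finite canonical form. This form determines the arm's value in all contexts and is in turn determined by those values.

Third, we prove an **undecidability theorem** (Theorem 4). Once cycles are allowed, dominance, equivalence and safe pruning are all undecidable, although each individual BSP is a finite, fully observed, discounted MDP. The exact analogue of the retirement function therefore exists and is finite, but cannot be computed.

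## 2 RELATED WORK

Gittins [1979] proved the index theorem for bandits. Whittle [1980] extended it to BSPs in which every arm has a *dominating policy*, one that is optimal for all retirement rewards. Glazebrook [1982] examined the limits of that condition. Brown and Smith [2013] used Whittle's integral as an upper bound for general BSPs, and Hadfield-Menell and Russell [2015] built a planner that prunes with this bound in a given context.

Scully and Doval [2024] and Chawla et al. [2024] give sufficient conditions on a single arm under which approximation guarantees compose. The latter also show that comparing optimality curves pointwise is not enough. Bowers et al. [2025] and Chawla et al. [2025] obtain constant-factor approximations for related selection problems. We know of no earlier exact criterion, canonical form or undecidability result for BSP arms in arbitrary contexts.

Comparing objects through their behavior in all sums goes back to Milnor [1953] and Conway [2000]. Ettinger [2000] studies the corresponding metric on positional games. Larsson et al. [2016] give comparison theorems for many classes of deterministic two-player games that lack inverses.

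The closest relative of Theorem 1 comes from process algebra. Our game borrows the matching of a state against a distribution from Segala [1995] and Deng et al. [2008], and the amortization of rewards from Deng and Hennessy [2013]. Their completeness theorems use tests that synchronize with a process on labeled actions. The arms of a BSP have no labels and cannot synchronize. The minimax step in Lemma 4 follows Blackwell [1953] and Strassen [1965]. The value of early information, used in Example 1, is familiar from the comparison of sequential experiments [Greenshtein, 1996].

Our reduction starts from the emptiness problem for probabilistic automata, proved undecidable by Nasu and Honda [1969]. That problem has been used for partially observed planning [Madani et al., 2003] and for trace refinement of labeled MDPs [Fijalkow et al., 2015]. The new step here is to make one arm record the history of another, using only the agent's incentive to schedule them well.

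## 3 TECHNICAL BACKGROUND

### ARMS AND THEIR SUMS

For a nonnegative measure $\mu$ on a finite set, $|\mu|$ is its mass and $\mu\cdot w=\sum_x\mu(x)w(x)$. The point mass at $x$ is $\delta_x$. Fix a discount factor $\gamma\in(0,1)$. In statements about computation, $\gamma$ and all input data are rational.

**Definition 1.** *(Arm) An arm has a finite state set $S$ and an initial state. Each state $x$ has a finite nonempty set $A(x)$ of actions $(r,\mu)$, where $r\in\mathbb R$ and $\mu$ is a nonnegative measure on $S$ with $|\mu|<1$. The* rate *of the action is $r/(1-|\mu|)$.*

The measure $\mu$ is the transition distribution multiplied by the discount. An MDP is an arm in which every action has $|\mu|=\gamma$, and a Markov reward process (MRP) is an MDP with one action per state. A general arm is a semi-Markov decision process whose actions have positive durations.

The value function $V$ is the unique fixed point of the Bellman operator $(Tv)(x)=\max_{(r,\mu)\in A(x)}(r+\mu\cdot v)$. We use the name of an arm for its initial state as well. The sum $X+Z$ has states $x+z$. Its actions are those of $x$, which leave $z$ fixed, and those of $z$, which leave $x$ fixed.

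The *constant* $\langle\rho\rangle$ is the one-state MRP with rate $\rho$. In any sum, its loop can be replaced by the terminal action $(\rho,0)$ without changing the solution of the Bellman equation. The retirement function is $V(x,\rho)=V(x+\langle\rho\rangle)$.

We will use a standard interchange argument.

**Lemma 1.** *Suppose $x$ has a single action $(r,\mu)$, whose rate is at least every rate in $Z$. Then this action is optimal at $x+z$ for every state $z$ of $Z$.*

*Proof.* Let $Q(z)=r+\sum_{x'}\mu(x')V(x'+z)$ and $s(z)=V(x+z)-Q(z)\ge0$. Choose $z$ maximizing $s$, and suppose $s(z)>0$. Then some $(c,\lambda)\in A(z)$ is optimal at $x+z$. Since $\sum_{z'}\lambda(z')V(x'+z')\le V(x'+z)-c$ for every $x'$,

$$V(x+z)=c+\lambda\cdot Q+\lambda\cdot s\le Q(z)+c(1-|\mu|)-r(1-|\lambda|)+|\lambda|s(z).$$

The hypothesis on rates gives $s(z)\le|\lambda|s(z)$, a contradiction. □

### DOMINANCE

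We treat two classes of contexts at once, distinguished by a parameter $\theta$. The *unit-time* class consists of all MDPs with discount $\gamma$, and has $\theta=\gamma$. The *semi-Markov* class consists of all arms, and has $\theta=1$. A context is a state of an arm in the chosen class. Statements hold for both classes unless we say otherwise.

**Definition 2.** *(Loss and Dominance) For a state $x\in S$ and a probability distribution $\nu$ on $S$, let*

$$d(x,\nu)=\sup_z\Big[V(x+z)-\sum_y\nu(y)V(y+z)\Big],$$

*where $z$ ranges over contexts. Write $d(x,y)=d(x,\delta_y)$. Then $y$* dominates *$x$, written $x\preceq y$, if $d(x,y)\le0$. The states are* equivalent, *written $x\equiv y$, if each dominates the other.*

Two arms are compared through their initial states in the disjoint union. Each class is closed under sums, so exchanging arms of the class one at a time gives

$$V\Big(\sum_iX_i\Big)-V\Big(\sum_iY_i\Big)\le\sum_id(X_i,Y_i).$$

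We allow negative rewards. Dominance in our sense implies dominance over contexts with nonnegative rewards, and our undecidability proof uses only nonnegative rewards.

**Lemma 2.** *If $\rho_-$ and $\rho_+$ are the least and greatest rates in the arm, then $0\le d\le\rho_+-\rho_-$.*

*Proof.* In the context $\langle\rho_+\rangle$ all states have value $\rho_+$, so $d\ge0$. Next, $V(z,\rho_-)\le V(x+z)\le V(z,\rho_+)$. The first inequality holds because playing the arm forever earns at least $\rho_-$. The second holds because $(x,z)\mapsto V(z,\rho_+)$ is a supersolution of the Bellman equation of the sum. Finally, $V(z,\cdot)$ is 1-Lipschitz. □

Let $a$ be one of at least two actions at $x$. Call $a$ *dispensable* if, for every context $z$, some other action is optimal at $x+z$. This holds exactly when $x$ is equivalent to its copy in $X\setminus a$, the arm with $a$ deleted. Indeed, if $a$ is dispensable then every sum has an optimal policy that avoids it. Conversely, if the values at $x+z$ agree, an action that is optimal there without $a$ stays optimal when $a$ is restored.

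### STOPPING PROBLEMS

Given $w\in\mathbb R^S$, suppose the agent may stop in any state $x$ and collect $w(x)$. The resulting value $Ew$ is the unique solution of $v=\max(w,Tv)$. The map $E$ is continuous, and $E(Ew)=Ew$.

Consider a deterministic stationary policy that acts or stops in each state. Started at $x$, it yields an expected discounted reward $r$ and a discounted stopping measure $\mu$. We call $(r,\mu)$ a *run* from $x$. There are finitely many runs, and

$$Ew(x)=\max_{\text{runs }(r,\mu)\text{ from }x}(r+\mu\cdot w).\tag{1}$$

The *empty* run is $(0,\delta_x)$. Every other run has $|\mu|\le\beta$, where $\beta<1$ is the largest mass of an action.

Randomized stopping policies are described by flows. Index the actions by $b$, so that $(r_b,\mu_b)$ is available in state $y_b$. For a distribution $\nu$, let $P(\nu)$ be the polytope of pairs $(R,\nu')$ such that, for some $q\ge0$,

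$$R=\sum_bq_br_b,\qquad \nu'=\nu+\sum_bq_b(\mu_b-\delta_{y_b})\ge0.$$

The linear programming formulation of discounted decision processes [Puterman, 2009] gives

$$\nu\cdot Ew=\max_{(R,\nu')\in P(\nu)}(R+\nu'\cdot w),\qquad \nu\cdot V=\max\{R:(R,0)\in P(\nu)\}.\tag{2}$$

## 4 A COMPARISON GAME FOR BANDIT SUPERPROCESSES

We begin with an example of what retirement functions miss. It will also be a component of the reduction in Section 6. Throughout, let $\varepsilon=\gamma^3/20$.

**Example 1.** *Let $k$ be $0$ or $2$ with equal probability. Define two MRPs whose first two steps have rate $4$:*

$$L\to L'\to\langle k\rangle,\qquad F\to F_k\to\langle k\rangle.$$

*They differ only in that $F$ reveals $k$ one step sooner. Their retirement functions agree. Both equal $\rho$ for $\rho\ge4$, and by Lemma 1 both equal $4(1-\gamma^2)+\gamma^2\,\mathbb E\max(k,\rho)$ otherwise.*

*Let the MDP $U$ have two initial actions of rate $4+\varepsilon$. One leads to $\langle2\rangle$. The other leads to $\langle0\rangle$ or $\langle3\rangle$ with equal probability. If the agent chooses without knowing $k$, the better of the two final constants has mean $2$. If it chooses optimally knowing $k$, that mean is $9/4$.*

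*Put $B=4(1-\gamma^3)$. By Lemma 1, once the agent has acted in $U$ it is optimal to finish the rate-$4$ steps. In $L+U$, acting in $U$ at time $0$ or $1$ therefore earns at most $B+\varepsilon(1-\gamma)+2\gamma^3$. Playing $L$ twice first earns at most $B+\varepsilon(1-\gamma)\gamma^2+\frac94\gamma^3$. In $F+U$, acting in $U$ at time $1$ earns $B+\varepsilon(1-\gamma)\gamma+\frac94\gamma^3$, which exceeds both. Hence*

$$V(F+U)>V(L+U).\tag{3}$$

Now consider an arm that offers a step of rate $5+\eta$ into $L$ or a step of rate $5$ into $F$. Choosing $L$ is a dominating policy, but for small $\eta>0$ it loses value in the context $U$. So replacing an arm by its dominating policy, as suggested after Theorem 1 of Hadfield-Menell and Russell [2015], can fail when the *other* arms lack dominating policies. Whittle's theorem itself is unaffected.

### THE CONTEXT AS SEEN FROM ONE ARM

Fix an arm with state set $S$. For a context $z$, define two vectors in $\mathbb R^S$:

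$$v_z(x)=V(x+z),\qquad w_z(x)=\max_{(c,\lambda)\in A(z)}\Big[c+\sum_{z'}\lambda(z')v_{z'}(x)\Big].$$

The Bellman equation of the sum reads $v_z=\max(w_z,Tv_z)$, so

$$v_z=Ew_z.\tag{4}$$

A context thus acts as a retirement reward that depends on the state of the arm. We call $w_z$ a *view* and write $W$ for the set of all views.

**Lemma 3.** *The set $W$ is convex, is closed under pointwise maximum, and contains all constant vectors. It contains $\gamma v_z$ for every context $z$. If $\theta=1$, it contains $tv_z$ for all $t\in(0,1)$. For every nonnegative measure $\nu$,*

$$\sup_{w\in W}[w(x)-\nu\cdot w]=\begin{cases}\theta\,d(x,\nu)&\text{if }|\nu|=1,\\+\infty&\text{otherwise.}\end{cases}\tag{5}$$

*Proof.* Place two contexts in a disjoint union and add a new state. Giving this state the union of their actions realizes the maximum of their views. Giving it the mixture $p(c_1,\lambda_1)+(1-p)(c_2,\lambda_2)$ of each pair of their actions realizes the convex combination. The single action $(c,t\delta_z)$ realizes $c+tv_z$, where $t=\gamma$ in the unit-time class. Taking $z=\langle\rho_+\rangle$ and varying $c$ gives all constants.

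The constants prove (5) when $|\nu|\ne1$. Suppose $|\nu|=1$. The views $tv_z$ show that the supremum is at least $\theta d(x,\nu)$. For the other direction, let $(c,\lambda)$ attain the maximum defining $w_z(x)$. Using the same action at every state gives

$$w_z(x)-\nu\cdot w_z\le\sum_{z'}\lambda(z')\,[v_{z'}(x)-\nu\cdot v_{z'}].\tag{6}$$

This is at most $\theta d(x,\nu)$, since $|\lambda|\le\theta$ and $d\ge0$. □

Closure under maximum lets a context test each outcome of a random transition separately. The next lemma turns this into a decomposition.

**Lemma 4.** *Let $P$ be a nonempty polytope of pairs $(R,\nu')$ with $\nu'\ge0$, and let $\mu\ne0$ be a nonnegative measure. Then*

$$\sup_{w\in W}\Big[\mu\cdot w-\max_{(R,\nu')\in P}(R+\nu'\cdot w)\Big]=\min\Big[\theta\sum_x\mu(x)\,d(x,\nu_x)-R\Big].$$

*The minimum is over $R$ and probability distributions $\nu_x$, for $x\in\operatorname{supp}\mu$, with $(R,\sum_x\mu(x)\nu_x)\in P$. An empty minimum is $+\infty$.*

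*Proof.* Let $K$ be the set of tuples $(R,(\nu_x))$ that satisfy this constraint, where the $\nu_x$ may be arbitrary nonnegative measures. It is nonempty, compact and convex. For a family $(w_x)$ of views, put

$$\Phi=\sum_x\mu(x)\,[w_x(x)-\nu_x\cdot w_x]-R.$$

The function $\Phi$ is continuous and affine in each of its two arguments. Both range over convex sets, and one of these is compact. The minimax theorem [Sion, 1958] therefore gives $\min_K\sup_{(w_x)}\Phi=\sup_{(w_x)}\min_K\Phi$. By (5), the first of these is the minimum in the statement.

For the second, fix $(w_x)$ and let $\bar w=\max_xw_x\in W$. Given $(R,\nu')\in P$, the split of $\nu'$ that minimizes $\Phi$ assigns the mass at each $y$ to an $x$ maximizing $w_x(y)$. Hence

$$\min_K\Phi=\sum_x\mu(x)w_x(x)-\max_P(R+\nu'\cdot\bar w)\le\mu\cdot\bar w-\max_P(R+\nu'\cdot\bar w).$$

Equality holds when all the $w_x$ coincide. Taking the supremum proves the claim. □

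### THE GAME

**Definition 3.** *(Comparison Game) A* position *is a pair $(x,\nu)$ of a state and a probability distribution. A* move *$(r,\mu)$ is an action at $x$ if $\theta=1$, and a nonempty run from $x$ if $\theta=\gamma$. A* reply *consists of a number $R$ and probability distributions $\nu_{x'}$, for $x'\in\operatorname{supp}\mu$, such that*

$$\Big(R,\ \sum_{x'}\mu(x')\nu_{x'}\Big)\in P(\nu).$$

*The next positions are the pairs $(x',\nu_{x'})$.*

In words, a challenger advances one arm. A defender advances the other for a random time with the same expected discount, and then pairs its outcomes with the challenger's. A reply always exists: mix $(0,\nu)$ and $(\nu\cdot V,0)$ with weights $|\mu|$ and $1-|\mu|$, and take every $\nu_{x'}=\nu$.

**Theorem 1.** *(Comparison) The loss $d$ is the unique bounded solution of $g=\Gamma g$, where*

$$\Gamma g(x,\nu)=\max\Big\{0,\ \max_{\text{moves }(r,\mu)}\ \inf_{\text{replies}}\Big[r-R+\theta\sum_{x'}\mu(x')\,g(x',\nu_{x'})\Big]\Big\}.$$

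*Proof.* The operator $\Gamma$ is a $\beta$-contraction on bounded functions, and $d$ is bounded by Lemma 2. It remains to show that $d=\Gamma d$.

Let $J(\mu,\nu)=\sup_{w\in W}[\mu\cdot w-\nu\cdot Ew]$. We claim that for $g=d$ the infimum over replies equals $r+J(\mu,\nu)$. For $\mu\ne0$ this follows from (2) and Lemma 4. For $\mu=0$ the infimum is $r-\nu\cdot V$ by (2). Also $J(0,\nu)=-\nu\cdot V$, because $Ew\ge V$ with equality for the constant view $\rho_-$. So we must prove

$$d(x,\nu)=\max\Big\{0,\ \max_{\text{moves}}\,[r+J(\mu,\nu)]\Big\}.$$

Every move satisfies $Ew(x)\ge r+\mu\cdot w$. Together with (4) and $d\ge0$, this proves "$\ge$".

For "$\le$", fix an arm $Z$ in the class. Choose its state $z$ to maximize $G=v_z(x)-\nu\cdot v_z$, and suppose $G>0$. If $v_z(x)=w_z(x)$, then $v_z\ge w_z$ and (6) give $G\le|\lambda|G$, which is impossible. So $v_z(x)>w_z(x)$.

If $\theta=\gamma$, a nonempty run must attain the maximum in (1) for $w_z$. Then $G=r+\mu\cdot w_z-\nu\cdot Ew_z\le r+J(\mu,\nu)$.

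If $\theta=1$, some action has $v_z(x)=r+\mu\cdot v_z$. Since $Ev_z=v_z$, we get $G=r+\mu\cdot v_z-\nu\cdot Ev_z$. By Lemma 3, $v_z$ lies in the closure of $W$, so again $G\le r+J(\mu,\nu)$. □

**Corollary 1.** *Let $\mathcal R$ be a set of positions. Suppose every move from a position in $\mathcal R$ has a reply with $R\ge r$ whose next positions all lie in $\mathcal R$ or have $d=0$. Then $d=0$ on $\mathcal R$.*

*Proof.* Theorem 1 gives $\sup_{\mathcal R}d\le\beta\sup_{\mathcal R}d$. □

For example, take $\theta=1$ and $\mathcal R=\{(L,\delta_F),\,(L',\frac12\delta_{F_0}+\frac12\delta_{F_2})\}$. Replying to each step with one step shows that $L\preceq F$.

### COMPUTING THE LOSS

Replace the loop at each constant by its terminal action. An arm is *acyclic* if its transition graph then has no cycles. It is a *tree* if, in addition, each non-initial state lies in the support of exactly one action.

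To compare $X$ with $Y$, form the tree of all sequences of moves and outcomes in $X$. A node $n$ has a child $nmx'$ for each move $m=(r,\mu)$ and each $x'\in\operatorname{supp}\mu$. Give each node a variable $g_n\ge0$ and a variable probability distribution $\nu_n$ on the states of $Y$. Fix $\nu_{\rm root}=\delta_Y$. Minimize $g_{\rm root}$ subject to the following constraints for each node $n$ and move $m$:

$$\Big(R_{nm},\ \sum_{x'}\mu(x')\nu_{nmx'}\Big)\in P(\nu_n),\qquad g_n\ge r-R_{nm}+\theta\sum_{x'}\mu(x')g_{nmx'}.\tag{7}$$

With one flow vector $q$ for each pair $(n,m)$, this is a linear program.

**Theorem 2.** *Let $Y$ be any arm.*

1. *If $X$ is acyclic, then $d(X,Y)$ is the optimum of the finite linear program (7).*
2. *If $X$ is a tree and $\theta=1$, then $d(X,Y)$ can be computed, and dispensability of each action of $X$ decided, in polynomial time.*
3. *For arbitrary $X$, truncating (7) at depth $h$ gives $d(X,Y)$ to within $\beta^h(\rho_+-\rho_-)$.*

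*Proof.* Once the distributions at the children of a node are fixed, their subtrees share no variables. By induction, the program truncated at depth $h$ has value $(\Gamma^h0)(X,\delta_Y)$. Statement 3 follows from contraction and Lemma 2. If $X$ is acyclic the tree is finite, and letting $h$ grow gives statement 1.

Under the hypotheses of statement 2, the nodes and moves are just the states and actions of $X$, so the program has polynomial size. For dispensability, compare the relevant state of $X$ with its copy in $X\setminus a$. □

Every unit-time context is also a semi-Markov context. Actions pruned by statement 2 can therefore be pruned in every ordinary BSP.

## 5 A CANONICAL FORM FOR EVERY ARM

Conway simplifies a game by deleting dominated options and bypassing reversible ones. Deleting a dispensable action is the analogue of the first operation. The next example shows the analogue of the second.

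**Example 2.** *Let $L^*$ replace the first two steps of $L$ by one action of rate $4$ and twice the duration. Take $\theta=1$. That action is answered by two steps of $L$. Conversely, the first step of $L$ is answered by playing $L^*$ with probability $1/(1+\gamma)$, and the second by playing $L^*$ on the remaining mass. Rewards and discounts match, so Corollary 1 gives $L\equiv L^*$. Bypassing the middle states of $F$ also produces $L^*$, but by (3) it changes the arm's value.*

What matters is where an optimal agent may need to leave the arm. We will keep exactly the runs that some context requires.

Let $\bar S$ be the set of equivalence classes $[x]$ of states. By its definition, every view is constant on classes, so we regard $W$ as a subset of $\mathbb R^{\bar S}$. We *project* a run $(r,\mu)$ by pushing $\mu$ forward to $\bar S$, and identify runs with the same projection.

**Definition 4.** *(Canonical Form) A projected run from $x$ is* essential *if, for some $w\in W$, it is the only projected run that attains the maximum in (1). Give each class $[x]$ the essential nonempty runs from $x$ as its actions. The* canonical form *$X^\circ$ is the part of this arm reachable from the initial class.*

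The actions of $X^\circ$ generally have different durations, even when $X$ is an MDP. To see that the definition does not depend on the representative $x$, we need contexts to distinguish different projected runs.

**Lemma 5.** *The set $W$ has nonempty interior in $\mathbb R^{\bar S}$.*

*Proof.* Any two classes are separated by some view $\gamma v_z$. A convex set that lies in none of finitely many hyperplanes is not covered by them. So some $w\in W$ has distinct coordinates, say $w_1<\dots<w_m$. Put $w_{m+1}=w_m+1$.

By Lemma 3, the pointwise maximum of $w$ and the constant $w_i$ lies in $W$ for each $1\le i\le m+1$. The consecutive differences of these vectors are positive multiples of the indicators of $\{1\},\{1,2\},\dots,\{1,\dots,m\}$. Thus the convex set $W$ contains $m+1$ affinely independent points. □

**Lemma 6.** *The essential runs from $x$ depend only on $[x]$. For every $w\in W$, one of them attains the maximum in (1). At least one of them is nonempty.*

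*Proof.* Distinct projected runs are distinct affine functions on $\mathbb R^{\bar S}$. Let $D$ be the set of interior points of $W$ at which no two of these functions agree. By Lemma 5 and convexity, $D$ is open and dense in $W$. At each point of $D$ the maximizer is essential. By continuity, the maximum over essential runs equals $Ew(x)$ throughout $W$.

An essential run is the unique maximizer near some point of $W$, so it agrees with $w\mapsto Ew(x)$ on a nonempty open subset of $W$. Conversely, any affine function with this property coincides with the maximizer near a point of $D$, and so is an essential run. The essential runs are therefore determined by the function $w\mapsto Ew(x)$ on $W$. By (4), this function depends only on $[x]$.

Finally, the empty run is not maximal at a constant view below $\rho_-$. □

**Theorem 3.** *(Canonical Form) The following statements hold for all arms $X$ and $Y$.*

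1. *$X^\circ\equiv X$.*
2. *$X\equiv Y$ if and only if $X^\circ$ and $Y^\circ$ are identical up to renaming states.*
3. *No arm equivalent to $X$ has fewer states than $X^\circ$.*
4. *If $X$ is acyclic, then $X^\circ$ can be computed.*

*Proof.* For statement 1, we check that $([x],z)\mapsto v_z(x)$ solves the Bellman equation of $X^\circ+Z$:

$$v_z(x)=\max\Big\{w_z(x),\ \max_{\text{essential nonempty }(r,\mu)}(r+\mu\cdot v_z)\Big\}.$$

The inequality "$\ge$" follows from $v_z\ge w_z$, $v_z=Ev_z$ and (1). For "$\le$", Lemma 6 gives an essential run with $v_z(x)=r+\mu\cdot w_z$. If the run is empty, this equals $w_z(x)$. Otherwise it is at most $r+\mu\cdot v_z$.

For statement 2, "if" follows from statement 1. Suppose $X\equiv Y$, and form the classes and their actions in the disjoint union of the two arms. Equivalence between states of $X$ is unchanged in the union. Runs from states of $X$ stay in $X$, and the views of $X$ are the restrictions of the views of the union. So the same runs are essential, and $X^\circ$ is the part reachable from $[X]$. Likewise $Y^\circ$ is the part reachable from $[Y]$. These two classes are equal.

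Statement 3 follows because $Y^\circ$ has no more states than $Y$.

For statement 4, we first show that the closure of $W$ in $\mathbb R^S$ is

$$\overline W=\{w:\ w(x)-\nu\cdot w\le\theta\,d(x,\nu)\text{ for all positions }(x,\nu)\}.\tag{8}$$

One inclusion is (5). Suppose $w_0$ satisfies these inequalities but lies outside $\overline W$. Separation gives nonnegative measures $\mu\ne\nu$ with $(\mu-\nu)\cdot w_0>\sup_W(\mu-\nu)\cdot w$. The constant views force $|\mu|=|\nu|>0$. Lemma 4 with $P=\{(0,\nu)\}$ then gives probability distributions $\nu_x$ with $\sum_x\mu(x)\nu_x=\nu$ and

$$\sup_W\,(\mu-\nu)\cdot w=\theta\sum_x\mu(x)d(x,\nu_x)\ge(\mu-\nu)\cdot w_0.$$

This contradiction proves (8).

Now let $X$ be acyclic. Theorem 2 decides which states are equivalent. The program (7), rooted at $(x,\nu)$, gives a first-order definition of $d(x,\nu)$ over the reals, and (8) then gives one of $\overline W$. Being the unique maximizer is an open condition, so it can be tested on $\overline W$ in place of $W$. The first-order theory of the reals is decidable [Tarski, 1951], so we can decide which runs are essential. □

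## 6 UNDECIDABILITY OF DOMINANCE

Theorem 2 approximates the loss to any accuracy. We now show that no algorithm can tell whether it is zero.

**Theorem 4.** *(Undecidability) For every rational $\gamma\in(0,1)$ there is an MRP $X$ with 15 states for which the following problem is undecidable. Given an MRP $Y$ with 91 states that satisfies $V(X,\rho)=V(Y,\rho)$ for all $\rho$, decide whether $X\preceq Y$.*

*All rewards in $X$ and $Y$ are nonnegative. The result holds for both classes of contexts, and also when contexts are restricted to MDPs with nonnegative rewards.*

By Whittle's theorem, these two arms have the same value in every multi-armed bandit. The difficulty comes entirely from choices made in the context.

### ENCODING AN AUTOMATON

We use a theorem of Hirvensalo [2007], in the form proved by Rote [2024, Theorem 6]. The input is a pair of rational stochastic $20\times20$ matrices $M_1,M_2$, with a start state $q_0$ and a different accepting state $q_f$. For a word $u=u_1\cdots u_m$ over $\{1,2\}$, let $p(u)=(M_{u_1}\cdots M_{u_m})(q_0,q_f)$. *It is undecidable whether some word has $p(u)>1/20$.* Such a word is necessarily nonempty.

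We add a separator $3$ and an end marker $4$ to the alphabet, and put $M_3=M_4=I$. The *successors* of the symbol $3$ are $1$ and $2$. The successors of $1$, and of $2$, are $3$ and $4$. No symbol succeeds itself. Let $\alpha>0$ be a small rational, fixed in Lemma 9 below.

The arm $X$ has *live* states $x_1,\dots,x_4$ and starts at $x_3$. The state $x_\sigma$ has rate $30$. With probability $1-\alpha$ it moves to $\langle10+\sigma\rangle$. With probability $\alpha$ it continues as follows.

- If $\sigma\ne4$, it moves to $x_\tau$ for a uniformly random successor $\tau$ of $\sigma$.
- If $\sigma=4$, it moves to $L$ with probability $1/20$ and to $F$ otherwise.

The arm $Y$ has live states $y_{\sigma,q}$, where $q$ is a state of the automaton, and starts at $y_{3,q_0}$. The state $y_{\sigma,q}$ also has rate $30$ and moves to $\langle10+\sigma\rangle$ with probability $1-\alpha$. With probability $\alpha$ it continues as follows.

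- If $\sigma\ne4$, it moves to $y_{\tau,q'}$, where $\tau$ is a uniformly random successor of $\sigma$ and $q'$ is drawn from $M_\tau(q,\cdot)$.
- If $\sigma=4$, it moves to $L$ if $q=q_f$ and to $F$ otherwise.

Both arms have the same eleven further states: $\langle11\rangle,\dots,\langle14\rangle$, $L$, $L'$, $F$, $F_0$, $F_2$, $\langle0\rangle$ and $\langle2\rangle$. This gives the stated sizes.

**Lemma 7.** *Suppose $V(L+z)=V(F+z)$ for every state $z$ of an arm $Z$. Then $x_\sigma+z$ and $y_{\sigma,q}+z$ have the same value, and corresponding actions have the same Q-values, for all $\sigma$, $q$ and $z$.*

*Proof.* Assign the value $V(x_\sigma+z)$ to $y_{\sigma,q}+z$, and keep the true values at the shared states. The two arms have the same rewards and the same symbol dynamics. The choice between $L$ and $F$ is immaterial by hypothesis. So this assignment solves the Bellman equation of $Y+Z$, action by action. □

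Taking $Z=\langle\rho\rangle$ shows that $X$ and $Y$ have the same retirement function.

**Lemma 8.** *If $p(u)\le1/20$ for all $u$, then $X\preceq Y$ in both classes.*

*Proof.* It suffices to take $\theta=1$. For each string $\sigma_0\cdots\sigma_n$ that starts with $3$ and obeys the successor rule, let $\pi=\delta_{q_0}M_{\sigma_1}\cdots M_{\sigma_n}$. Let $\mathcal R$ consist of the positions $(x_{\sigma_n},\sum_q\pi(q)\delta_{y_{\sigma_n,q}})$.

Reply to the single move by taking one step in $Y$, so that $R=r$. Pair the constant outcome with itself. If $\sigma_n\ne4$, pair $x_\tau$ with the conditional distribution of $Y$ given the symbol $\tau$. This position lies in $\mathcal R$.

If $\sigma_n=4$, then $\pi(q_f)=p(u)$, where $u$ is the word of letters in the string. Pair $F$ with itself, and pair $L$ with $20p(u)\,\delta_L+(1-20p(u))\,\delta_F$. The masses match, and these positions have $d=0$ because $L\preceq F$. Corollary 1 now applies. □

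### A CONTEXT THAT TRACKS AN ARM

For the converse, we need a context that offers $U$ only after the arm has produced one particular word. A context cannot observe the arm. We will make it optimal for the agent to copy each new symbol into the context before drawing the next one.

For $j\in\{1,2,3,4\}$, let the random variable $K_j$ equal $10$ with probability $j/5$, and $10+(40-j^2)/(10-2j)$ otherwise. The second value lies in $[14,22]$. Hence, for each symbol $\sigma$,

$$s(\sigma,j):=\mathbb E\max(10+\sigma,K_j)=14+\frac{\sigma^2-(\sigma-j)^2}{10}.\tag{9}$$

This is a quadratic scoring rule, in the manner of Brier [1950]. The report $j=\sigma$ is best by a margin of at least $1/10$.

**Definition 5.** *(Tracker) The tracker is an MDP with states $t_1,\dots,t_4$ and a constant for each possible value of each $K_j$. At $t_i$ there are actions $j=1,\dots,4$. Action $j$ has rate $30+e_{ij}$, where $e_{ij}=\varepsilon$ for $j\ne i$ and $e_{ii}=-\varepsilon$. It leads to $t_j$ with probability $\alpha$ and to $\langle K_j\rangle$ otherwise.*

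The score determines which symbol the agent reports. The sign of $e_{ij}$ makes it report immediately exactly when the symbol has changed.

**Lemma 9.** *There is a rational $\alpha\in(0,1)$, depending only on $\gamma$, with the following property. At $x_\sigma+t_i$ and at $y_{\sigma,q}+t_i$, the unique optimal action is the arm's own action if $i=\sigma$, and the tracker's action $\sigma$ if $i\ne\sigma$.*

*Proof.* First consider $x_\sigma+t_i$ with $\alpha=0$. After the tracker's action $j$, the context is a constant of rate at most $22$. By Lemma 1 it is then optimal to play $x_\sigma$. So action $j$ has Q-value

$$30(1-\gamma^2)+(1-\gamma)e_{ij}+\gamma^2s(\sigma,j).$$

After the arm's action, the arm is $\langle10+\sigma\rangle$. Acting in the tracker is then better than retiring, since $30-\varepsilon>10+\sigma$ and $s(\sigma,j)\ge10+\sigma$. So the arm's action has Q-value

$$30(1-\gamma^2)+\max_j\big[\gamma(1-\gamma)e_{ij}+\gamma^2s(\sigma,j)\big].$$

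Since $2\varepsilon<\gamma^2/10$, equation (9) shows that both terms with $j=\sigma$ strictly exceed all terms with $j\ne\sigma$. Of these two terms, the tracker's is larger by $(1-\gamma)^2e_{i\sigma}$. This is positive if $i\ne\sigma$ and negative if $i=\sigma$.

Q-values of a finite discounted MDP are continuous in its transition probabilities. These finitely many strict inequalities therefore persist for small $\alpha>0$. Neither $X$ nor the tracker depends on the automaton, so $\alpha$ does not either.

Every rate in the tracker is at least $10$, and every rate in $L$ and $F$ is at most $4$. Thus $V(L+z)=V(F+z)=V(z)$ for each tracker state $z$. Lemma 7 transfers the conclusion to $Y$. □

**Lemma 10.** *If $p(u)>1/20$ for some word $u$, there is an MDP $Z$ with rates in $[0,31]$ such that $V(X+Z)>V(Y+Z)$.*

*Proof.* Write $\sigma_0\cdots\sigma_n=3\,u_1\,3\,u_2\cdots3\,u_m\,4$. The MDP $Z$ consists of the tracker, the MDP $U$ from Example 1, and new states $z_0,\dots,z_{n-1}$. It starts at $z_0$. The state $z_i$ has the same actions as $t_{\sigma_i}$, with one change to the action $\sigma_{i+1}$.

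- For $i<n-1$, its transition to $t_{\sigma_{i+1}}$ is redirected to $z_{i+1}$.
- For $i=n-1$, a fraction $\xi$ of its transition to $t_4$ is redirected to $U$.

When $\xi=0$, the states $z_i$ and $t_{\sigma_i}$ have the same Q-values in every sum. By Lemma 9 and continuity, we can fix a rational $\xi>0$ such that the following rule is optimal at every $x_\sigma+z_i$ and $y_{\sigma,q}+z_i$: play the arm if $\sigma=\sigma_i$, and otherwise take the context's action $\sigma$.

Run $X+Z$ and $Y+Z$ under this rule, coupling their symbols, their transitions to constants and their context transitions. While the arm is live and the context is at some $z_i$, the two plays earn the same rewards. They alternate between drawing a symbol and reporting it, because no symbol succeeds itself. The arm is never played at the symbol $4$ during this phase. Within $2n$ steps, the phase ends in one of three ways.

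1. The arm moves to a constant. The two joint states are then identical.
2. The context enters the tracker, possibly at one of its constants. The remaining values are equal by Lemma 7.
3. The context enters $U$. This happens after exactly $2n$ steps, with probability $\xi(\alpha^2/2)^n$, and only if the symbols were $\sigma_0\cdots\sigma_n$.

In the third case the arms are at $x_4$ and $y_{4,q}$, and $q=q_f$ with conditional probability $p(u)$. By Lemma 1, playing the arm is optimal next. Therefore

$$V(X+Z)-V(Y+Z)=\xi\Big(\frac{\alpha^2\gamma^2}{2}\Big)^{n}\alpha\gamma\,\Big(p(u)-\frac1{20}\Big)\big[V(F+U)-V(L+U)\big].$$

This is positive by (3). □

*Proof of Theorem 4.* The arm $X$ depends only on $\gamma$, and $Y$ is computable from the automaton. By Lemmas 8 and 10, $X\preceq Y$ holds exactly when no word has $p(u)>1/20$. Lemma 8 covers all contexts, and Lemma 10 uses an MDP with nonnegative rewards. So the equivalence holds for each class in the statement. □

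### CONSEQUENCES FOR PRUNING

**Corollary 2.** *Fix a rational $\gamma\in(0,1)$. Consider MDPs with 96 states whose only decision is a choice between two initial actions $a$ and $b$, and in which both policies are dominating.*

1. *It is undecidable whether $a$ is dispensable in such an MDP $M$, or equivalently whether $M\equiv M\setminus a$.*
2. *No computable map from MDPs to finite strings gives two MDPs the same string exactly when they are equivalent. In particular, canonical forms are not computable.*
3. *No computable function of $M$ bounds the size of the smallest context that needs $a$, when there is one.*

*Proof.* Let $M$ have an initial state with two actions of rate $40$. Action $a$ leads to $X$ and action $b$ leads to $Y$, with the eleven common states shared. Both policies are dominating because $X$ and $Y$ have the same retirement function.

If no word has $p(u)>1/20$, then $X\preceq Y$. So $b$ is at least as good as $a$ in every context, and $a$ is dispensable. Otherwise take $Z$ from Lemma 10. By Lemma 1,

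$$V((M\setminus a)+Z)=40(1-\gamma)+\gamma V(Y+Z)<40(1-\gamma)+\gamma V(X+Z)\le V(M+Z).$$

This proves statement 1. A map as in statement 2 would decide equivalence. So would an algorithm for canonical forms, by Theorem 3, since these forms are finite and have rational data.

For statement 3, fix $N$. The existence of a context with at most $N$ states and actions in which $a$ is uniquely optimal is a first-order sentence over the reals, and is therefore decidable. A computable bound on $N$ would contradict statement 1. □

## 7 CONCLUSION AND FUTURE WORK

Sums of MDPs share the two basic structural properties of Conway's sums of games. Comparison in all contexts reduces to a single game, and each equivalence class has a unique finite canonical form. For acyclic arms both constructions are effective, and they give an exact replacement for the pruning rule refuted by Hadfield-Menell and Russell [2015]. For arms with cycles, no pruning algorithm can be both sound and complete. The worst-case cost of pruning can still be computed to any accuracy.

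Three questions remain open. The first is whether trees can be compared exactly in polynomial time over unit-time contexts, where our linear program can be exponentially large. The second is whether equivalence, as opposed to dominance, is decidable for Markov reward processes. The third is whether the truncated program (7) prunes enough in practice to speed up branch-and-bound planning.

## References

David Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2):265–272, 1953.

Robin Bowers, Elias Lindgren, and Bo Waggoner. Combinatorial Markov search. arXiv:2502.08976, 2025.

Glenn W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78(1):1–3, 1950.

David B. Brown and James E. Smith. Optimal sequential exploration: Bandits, clairvoyants, and wildcats. *Operations Research*, 61(3):644–665, 2013.

Shuchi Chawla, Dimitris Christou, Amit Harlev, and Ziv Scully. Combinatorial selection with costly information. arXiv:2412.03860, 2024.

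Shuchi Chawla, Dimitris Christou, and Trung Dang. Commitment gap via correlation gap. arXiv:2508.20246, 2025.

John H. Conway. *On Numbers and Games*. CRC Press, 2000.

Yuxin Deng and Matthew Hennessy. Compositional reasoning for weighted Markov decision processes. *Science of Computer Programming*, 2013.

Yuxin Deng, Rob van Glabbeek, Matthew Hennessy, and Carroll Morgan. Characterising testing preorders for finite probabilistic processes. *Logical Methods in Computer Science*, 4(4), 2008.

J. Mark Ettinger. A metric for positional games. *Theoretical Computer Science*, 230, 2000.

Nathanaël Fijalkow, Stefan Kiefer, and Mahsa Shirmohammadi. Trace refinement in labelled Markov decision processes. arXiv:1510.09102, 2015.

John C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*, pages 148–177, 1979.

Kevin D. Glazebrook. On a sufficient condition for superprocesses due to Whittle. *Journal of Applied Probability*, pages 99–110, 1982.

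Eitan Greenshtein. Comparison of sequential experiments. *Annals of Statistics*, 24(1), 1996.

Dylan Hadfield-Menell and Stuart Russell. Multitasking: Efficient optimal planning for bandit superprocesses. In *Conference on Uncertainty in Artificial Intelligence*, 2015.

Mika Hirvensalo. Improved undecidability results on the emptiness problem of probabilistic and quantum cut-point languages. In *SOFSEM*, 2007.

Urban Larsson, Richard J. Nowakowski, and Carlos P. Santos. Absolute combinatorial game theory. arXiv:1606.01975, 2016.

Omid Madani, Steve Hanks, and Anne Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147:5–34, 2003.

John Milnor. Sums of positional games. In *Contributions to the Theory of Games II*. Princeton University Press, 1953.

Peter Nash. *Optimal Allocation of Resources Between Research Projects*. PhD thesis, University of Cambridge, 1973.

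Masakazu Nasu and Namio Honda. Mappings induced by PGSM-mappings and some recursively unsolvable problems of finite probabilistic automata. *Information and Control*, 15, 1969.

Martin L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons, 2009.

Günter Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, 2024.

Ziv Scully and Laura Doval. Local hedging approximately solves Pandora's box problems with nonobligatory inspection. Preprint, 2024.

Roberto Segala. A compositional trace-based semantics for probabilistic automata. In *CONCUR*, 1995.

Maurice Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

Volker Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36(2):423–439, 1965.

Alfred Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

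Peter Whittle. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society, Series B*, pages 143–149, 1980.
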